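# One Surveillance Allocation for Every Detection Threshold: Tight Doubly Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Neagu et al. (CIKM 2026) allocate tests to regions to maximize either the probability of detecting an infected region or the expected number of regions detected. We determine how far such guarantees can be strengthened in their model of known prevalences and independent tests. We ask for one allocation that, for every $r$ at once, detects at least $r$ regions as often as the best feasible plan for that $r$, up to an error $\varepsilon$. Its overhead is the number of feasible plans needed to supply its tests.

Over arbitrary finite families of plans, the optimal worst-case overhead is asymptotic to $\log_{2+\sqrt2}\ln(1/\varepsilon)$ for randomized allocations. For deterministic allocations it is asymptotic to $\log_{2+\sqrt2}\ln(1/\varepsilon)+\log_2\ln(1/\varepsilon)$. The upper bounds do not depend on the number of regions. Under a knapsack constraint, the budget must grow by a factor $\Omega(\log\log(1/\varepsilon))$ in the worst case, even with unit costs, and we attain this order with polynomially many arithmetic operations. With random, correlated prevalences, the worst-case deterministic overhead rises to exactly $\lceil1/\varepsilon\rceil-1$.

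**Keywords:** epidemic surveillance; lattice optimization; stochastic dominance; lower bounds

## 1 Introduction

Early in an outbreak, tests must be placed before anyone knows which decision they will inform. One positive region may trigger an alert, while a wider response may require ten. Neagu et al. [1] model surveillance on the integer lattice with two objectives. Detection Likelihood Maximization (DLM) maximizes the probability of at least one detection. Their second objective, ENCD, maximizes the expected number of regions detected. They treat the two separately, and their strongest stated ratio is $1-\kappa/e-\varepsilon$ for curvature $\kappa$, obtained through Yoshida's algorithm [2].

For one objective at a time, classical results already give the ratio $1-\varepsilon$. After taking logarithms DLM is an unbounded knapsack problem, and ENCD is a separable concave knapsack problem. Both have fully polynomial approximation schemes [3, 4]. However, a plan that is excellent for one objective can be useless for another. With unit costs, an optimal DLM plan tests a single region and never detects two.

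This leaves two questions: *1) can one allocation be near-optimal for every increasing objective of the number of detected regions?* and *2) how many extra resources does it need?* Combining one optimal plan per threshold multiplies the resources by the number of regions. We show that a factor of order $\log\log(1/\varepsilon)$ is the right answer.

Our contributions, in the detection model of [1], are as follows.

- First, we construct such allocations for every finite family of feasible plans. This covers the start-up costs and staffing constraints that [1] leaves for separate analysis.
- Second, we give a family on which these constructions are optimal, including the leading constant, both with and without randomization (Theorem 4).
- Third, for the knapsack constraint of [1], we give an efficient algorithm and a unit-cost lower bound that match up to a constant factor (Theorems 9 and 12).
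- Finally, we show that correlated prevalences raise the deterministic overhead to $\lceil1/\varepsilon\rceil-1$ (Proposition 13).

## 2 Related Work

Three lines of research are closest to ours. We know of no earlier bounds for the overhead studied here.

**Simultaneous Optimization:** Kumar and Kleinberg [5], Goel and Meyerson [6], and Gupta, Moondra and Singh [7] find solutions that are good for all symmetric norms of a deterministic cost vector. For clustering, they open logarithmically more facilities. Cohen [8] builds one sample for all monotone statistics, with a tight logarithmic overhead. We take from this literature the ideas of reducing to threshold objectives and merging their solutions. Our overhead depends only on the error.

**Stochastic Combinatorial Optimization:** Li and Deshpande [9] and Li and Yuan [10] give additive approximation schemes for the expected utility of a sum of independent variables. Their utility is fixed in advance.

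**Sums of Bernoulli Variables:** Pledger and Proschan [11] give majorization conditions under which one such sum dominates another. Tang and Tang [12] survey the area. The distributional facts in Lemma 1 are standard, and the exponential tilting in Section 5.3 is a classical device.

## 3 Preliminaries

**Detection Model:** There are $K$ regions with known prevalences $p_i\in[0,1)$. An allocation $x\in\mathbb Z_+^K$ detects region $i$ with probability $1-(1-p_i)^{x_i}$, independently across regions. Let $N(x)$ be the number of regions detected, and let
$$T_x(r)=\Pr[N(x)\ge r].$$
The DLM objective is $T_x(1)$, and the ENCD objective is $\sum_{r\ge1}T_x(r)$. Adding tests never decreases $T_x(r)$.

**Detection Odds:** The odds of detecting region $i$ are $o_i(x)=(1-p_i)^{-x_i}-1$. For a positive integer $c$, Bernoulli's inequality gives $o_i(cx)\ge c\,o_i(x)$.

**Lemma 1.** *Let $x,y$ be allocations.*

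*(a) Suppose $\theta\ge1$ and $o_i(y)\ge\theta o_i(x)$ for all $i$. Then $T_y(r)/T_x(r)$ is nondecreasing in $r$ wherever $T_x(r)>0$. Moreover, for integers $a<b$,*
$$T_y(b)\Pr[N(x)\le a]\ \ge\ \theta^{\,b-a}\,T_x(b)\Pr[N(y)\le a].\tag{1}$$

*(b) The sequence $\Pr[N(x)\le k]$, $k\ge0$, is positive and log-concave.*

*(c) $\Pr[N(x+y)\le k]\le\Pr[N(x)\le k]\Pr[N(y)\le k]$.*

*Proof.* (a) The probability $\Pr[N(x)=k]$ is proportional to the elementary symmetric polynomial $E_k(o(x))$. For positive odds, $E_{k+1}/E_k$ is homogeneous of degree one. As a function of one variable $o$, it equals $(a_{k+1}+oa_k)/(a_k+oa_{k-1})$, where the $a_j$ are the symmetric polynomials of the other variables. This is nondecreasing by Newton's inequality $a_k^2\ge a_{k-1}a_{k+1}$. Hence, for $j\le k$,
$$\Pr[N(y)=k]\Pr[N(x)=j]\ge\theta^{k-j}\Pr[N(x)=k]\Pr[N(y)=j].$$
The case of zero odds follows by continuity. Summing over $j\le a$ and $k\ge b$ gives (1). Summing over $r\le j<r'\le k$ gives $T_y(r')T_x(r)\ge T_x(r')T_y(r)$.

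(b) The sequence is a convolution of Bernoulli laws with $(1,1,\dots)$, and convolution preserves log-concavity. It is positive because every $p_i<1$.

(c) Run $x$ and $y$ independently. Together they detect at least as many regions as either does alone. ∎

## 4 Problem Formulation

Let $\mathcal F\subset\mathbb Z_+^K$ be a finite nonempty family of feasible allocations, called *plans*. In [1], it is the knapsack family $\{x:\sum_i c_ix_i\le B\}$. Put
$$\mathrm{OPT}(r)=\max_{x\in\mathcal F}T_x(r),$$
and let $x^r$ be a plan attaining this maximum. For a random allocation $Y$, drawn before testing, $T_Y(r)$ also averages over $Y$.

### 4.1 Universal allocations

**Definition 2.** An allocation $Y$ is *$\varepsilon$-universal* if $T_Y(r)\ge\mathrm{OPT}(r)-\varepsilon$ for every $r$.

For any utility $u$ we have
$$\mathbb E\,u(N(Y))=u(0)+\sum_{r\ge1}\bigl(u(r)-u(r-1)\bigr)T_Y(r).\tag{2}$$
So $Y$ is $\varepsilon$-universal exactly when, for every nondecreasing $u$ with values in $[0,1]$, its expected utility is at least that of the best plan minus $\varepsilon$.

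### 4.2 Overhead

**Definition 3.** An allocation has *overhead* at most $m$ if each of its realizations is coordinatewise at most a sum of $m$ plans, with repetition allowed.

For a knapsack family, such an allocation costs at most $mB$. Let $m_{\rm det}(\varepsilon)$ and $m_{\rm rand}(\varepsilon)$ be the least overheads at which every instance $(K,p,\mathcal F)$ has a deterministic, respectively randomized, $\varepsilon$-universal allocation. Throughout,
$$0<\varepsilon\le 1/e,\qquad L=\ln(1/\varepsilon),\qquad\lambda=2+\sqrt2 .$$

**Theorem 4 (Optimal overhead).** *We have*
$$\log_\lambda L-O(\log\log L)\ \le\ m_{\rm rand}(\varepsilon)\ \le\ \log_\lambda L+20,$$
$$\log_\lambda L+\log_2L-O(\log\log L)\ \le\ m_{\rm det}(\varepsilon)\ \le\ \log_\lambda L+\log_2L+18,$$
*where the lower bounds hold as $\varepsilon\to0$. The randomized upper bound is attained with the stronger guarantee $T_Y(r)\ge\min\{\mathrm{OPT}(r),1-\varepsilon\}$ for all $r$.*

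By (2), the randomized allocation achieves a $1-\varepsilon$ fraction of the optimum over $\mathcal F$ for every nonnegative nondecreasing utility. These utilities include DLM and ENCD. We prove the upper bounds in Section 5 and the lower bounds in Section 6.

## 5 Approach

Let $r_0\ge0$ be the largest $r$ with $\mathrm{OPT}(r)\ge1/4$. Call a threshold $r\ge1$ *likely* if $r\le r_0$, and *unlikely* otherwise. We build one allocation for each kind and add them.

### 5.1 Likely thresholds and convex covers

At likely thresholds we must match very small failure probabilities. By Lemma 1, their negative logarithms are convex in the threshold and superadditive in the allocation. This leads to a covering problem for convex sequences.

Let $\mathcal H$ be a finite nonempty family of nonnegative, nondecreasing, convex functions on $\{0,\dots,n\}$, with pointwise maximum $\ell$. For a function $g$, let $J(g)$ be the first $j$ with $g(j)<\ell(j)$, or $\infty$ if there is none.

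> **Algorithm 1** ConvexCover
>
> **Input:** $\mathcal H$ and $L\ge1$.
>
> 1. Set $g_0(j)=j+1$ and $k=0$.
> 2. If $J(g_k)=\infty$ or $g_k(J(g_k))\ge L$, return $h_1,\dots,h_k$.
> 3. Increase $k$ by one. Choose $h_k\in\mathcal H$ to maximize $J(g_{k-1}+h_k)$. If this maximum is finite, break ties by the largest value of $h_k$ at that point.
> 4. Set $g_k=g_{k-1}+h_k$ and go to step 2.

**Lemma 5.** *Algorithm 1 stops with $k\le\log_\lambda L+3$, and then $g_k\ge\min\{\ell,L\}$ everywhere.*

*Proof.* The second claim follows from the stopping rule, since $g_k$ is nondecreasing.

Write $j_k=J(g_k)$. A function attaining $\ell(j_{k-1})$ is a candidate in round $k$, so $j_k>j_{k-1}$. For $k\ge1$ with $j_k$ finite, choose $t_k\in\mathcal H$ with $t_k(j_k)=\ell(j_k)$, and define
$$G_k=g_k(j_k),\qquad \ell_k=\ell(j_k)>G_k,$$
$$s_k=g_k(j_k)-g_k(j_k-1),\qquad \sigma_k=t_k(j_k)-t_k(j_k-1),\qquad S_k=s_k+\sigma_k .$$
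We show that the product $G_kS_k$ grows by a factor of at least $\lambda^2$ per round. Fix $k\ge2$ with $j_k$ finite, and let $\Delta=j_k-j_{k-1}$.

*Comparing $h_k$ with $t_{k-1}$.* Let $a(j)=\ell_{k-1}+(j-j_{k-1})\sigma_{k-1}$. By convexity, $t_{k-1}(j)\ge a(j)$ for $j\ge j_{k-1}$. Let $j^*=J(g_{k-1}+t_{k-1})$, so that $j_{k-1}<j^*\le j_k$.

If $j^*<j_k$, then $h_k(j^*)\ge\ell(j^*)-g_{k-1}(j^*)>t_{k-1}(j^*)$. If $j^*=j_k$, the tie-breaking rule gives $h_k(j^*)\ge t_{k-1}(j^*)$.

Thus the convex function $h_k-a$ is nonpositive at $j_{k-1}$ and nonnegative at $j^*$. Its value and its left increment at $j_k$ are therefore nonnegative. Since $g_{k-1}$ is also convex, we obtain
$$G_k\ge G_{k-1}+\ell_{k-1}+\Delta S_{k-1},\qquad s_k\ge S_{k-1}.\tag{3}$$

*Comparing $h_k$ with $t_k$.* Let $j=J(g_{k-1}+t_k)$. The choice of $h_k$ gives $j\le j_k$. Also $j\ne j_k$, because $t_k(j_k)=\ell_k$. Hence $j_{k-1}\le j<j_k$ and $t_k(j)<\ell(j)-G_{k-1}$. Using the convexity of $t_k$, then that of $\ell$, and then $\ell_k>G_k$ with (3),
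$$\sigma_k\ge\frac{\ell_k-\ell(j)+G_{k-1}}{j_k-j}\ge\frac{\ell_k-\ell_{k-1}+G_{k-1}}{\Delta}\ge S_{k-1}+\frac{2G_{k-1}}{\Delta}.\tag{4}$$

*The potential.* Abbreviate $G=G_{k-1}$ and $S=S_{k-1}$. By (3) and (4),
$$G_k\ge2G+\Delta S,\qquad S_k\ge2S+2G/\Delta .$$
The inequality of arithmetic and geometric means now gives
$$G_kS_k\ge6GS+\frac{4G^2}{\Delta}+2\Delta S^2\ge(6+4\sqrt2)\,GS=\lambda^2GS .$$
The term $g_0$ ensures $G_1,S_1\ge1$. Therefore $G_k\ge2G+S\ge\sqrt{GS}\ge\lambda^{k-2}$, and the algorithm stops by round $\lceil\log_\lambda L\rceil+2$. ∎

**Proposition 6.** *There is a deterministic $y$ of overhead at most $\log_\lambda L+12$ with $T_y(r)\ge\min\{\mathrm{OPT}(r),1-\varepsilon\}$ at every likely threshold.*

*Proof.* Assume $r_0\ge1$. For $0\le j<r_0$, put
$$h_x(j)=-\ln\Pr[N(x)\le r_0-1-j].$$
By Lemma 1(b), $h_x$ is nonnegative, nondecreasing and convex. By Lemma 1(c), $h_{x+y}\ge h_x+h_y$.

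Apply (1) to $x^{r_0}$ and $9x^{r_0}$, with $a=r_0-1-j$ and $b=r_0$. Since $\mathrm{OPT}(r_0)\ge1/4$,
$$\Pr[N(9x^{r_0})\le r_0-1-j]\le3\cdot9^{-(j+1)}\le e^{-(j+1)}.$$
Thus $h_{9x^{r_0}}\ge g_0$. Run Algorithm 1 on $\{h_x:x\in\mathcal F\}$, and let $y$ be $9x^{r_0}$ plus the selected plans. Lemma 5 gives $h_y\ge\min\{\ell,L\}$, which is the claim. ∎

### 5.2 Unlikely thresholds

Here we use a different property. If extra tests improve one threshold by some factor, they improve every higher threshold by at least that factor.

**Proposition 7.** *(a) There is a deterministic $y$ of overhead at most $\log_2L+6$ with $T_y(r)\ge\mathrm{OPT}(r)$ at every unlikely threshold having $\mathrm{OPT}(r)>\varepsilon$.*

*(b) There is a randomized $Y$ of overhead at most $8$ with $T_Y(r)\ge\mathrm{OPT}(r)$ at every unlikely threshold.*

*Proof.* (a) The thresholds concerned form an interval $(r_0,r_1]$, which we may assume nonempty. On it, define the deficit $\delta(r)=\ln(\mathrm{OPT}(r)/T_y(r))$. Start with $y=x^{r_1}$, so that every deficit is at most $L$.

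Suppose every deficit is at most $D$. Take the smallest $r$ with $\delta(r)>D/2$, if there is one, and add $x^r$ to $y$. This multiplies $T_y(r)$ by at least $e^{D/2}$. By Lemma 1(a) with $\theta=1$, it does the same at every higher threshold. Now every deficit is at most $D/2$.

After $\lceil\log_2(L/\ln2)\rceil$ rounds, every deficit is at most $\ln2$. Take the smallest $r$ with $\delta(r)>0$, if there is one, and add $3x^r$. By (1) and $\mathrm{OPT}(r)<1/4$,
$$T_{3x^r}(r)\ge\frac{3\,\mathrm{OPT}(r)}{1+2\,\mathrm{OPT}(r)}\ge2\,\mathrm{OPT}(r).$$
So this step at least doubles $T_y$ at $r$ and at every higher threshold, and no positive deficit remains. We used at most $4+\lceil\log_2(L/\ln2)\rceil\le\log_2L+6$ plans.

(b) Let $r^*$ be the largest threshold for which some plan $x^*$ has $T_{4x^*}(r^*)\ge1/2$. The allocation $4x^*$ handles every unlikely $r\le r^*$. For $r>r^*$ we have $\Pr[N(4x^r)\le r^*]>1/2$, so (1) gives
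$$T_{4x^r}(r)\ge\tfrac12\,4^{r-r^*}\mathrm{OPT}(r)\ge2^{r-r^*}\mathrm{OPT}(r).$$
Let $Y=4x^*+4x^r$ with probability $2^{-(r-r^*)}$, for $r^*<r\le K$. With the remaining probability, let $Y=4x^*$. ∎

Adding the allocations of Propositions 6 and 7 proves the upper bounds in Theorem 4.

### 5.3 Computation under a knapsack constraint

Both constructions are efficient when the plans are listed explicitly, since each tail $T_x$ is computed by a convolution. For a knapsack family, we now produce a short list that is good enough. We count arithmetic operations on reals, including $\exp$, $\ln$ and rounding.

Let $Z$ be a sum of $K$ independent Bernoulli variables with odds in $(0,\infty)$. Put $\phi(s)=\ln\mathbb Ee^{sZ}$, and let $Z_s$ be the sum obtained by multiplying all odds by $e^s$. Then
$$\Pr[Z_s=k]=e^{sk-\phi(s)}\Pr[Z=k],$$
and $Z_s$ has mean $\phi'(s)$ and variance $\phi''(s)$. We use two classical facts. If such a sum has an integer mean $r$, then $r$ is a mode [13], and the sum is at least $r$ with probability at least $1/2$ [14].

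**Lemma 8.** *For every integer $0<r<K$,*
$$\Pr[Z_4\ge r]\ge\min\Bigl\{\tfrac12,\ \inf_{s\ge0}e^{\phi(s)-rs}\Bigr\}.$$

*Proof.* Choose $t$ with $\phi'(t)=r$. If $t\le4$, then $\Pr[Z_4\ge r]\ge\Pr[Z_t\ge r]\ge1/2$.

Otherwise, let $v=\phi''(t)$, and let $\pi_i$ be the success probabilities in $Z_t$. Since $r$ is a mode,
$$\Pr[Z_t=r]\ge\prod_i\max\{\pi_i,1-\pi_i\}\ge\prod_ie^{-3\pi_i(1-\pi_i)}=e^{-3v}.$$
From $|\phi'''|\le\phi''$ we get $r-\phi'(s)\ge v(1-e^{s-4})$ on $[0,4]$. Integrating gives $4r-\phi(4)\ge3v$. Therefore
$$\Pr[Z_4=r]=e^{\phi(t)-rt}\,e^{4r-\phi(4)}\Pr[Z_t=r]\ge e^{\phi(t)-rt}.\qquad∎$$

**Theorem 9.** *For a knapsack family with arbitrary positive costs, a deterministic $\varepsilon$-universal allocation of cost $O(B(1+\log L))$ can be found with $\mathrm{poly}(K,L)$ operations.*

*Proof.* Let $\mathcal G$ consist of the allocations $x_i=\lfloor k_iB/(Kc_i)\rfloor$, where the $k_i$ are nonnegative integers with sum at most $2K$. Every plan lies below a member of $\mathcal G$, and every member costs at most $2B$. Dynamic programming optimizes any separable sum over $\mathcal G$ in $O(K^3)$ operations.

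Put $\eta=\varepsilon/(810K)$. Let $Z^x$ be the Bernoulli sum whose odds are the $o_i(x)$ clipped to $[\eta,1/\eta]$. Its function $\phi_x(s)$ is separable in $x$. Since $e^6<404$, coupling region by region gives
$$T_x(r)\le\Pr[Z^x\ge r]+K\eta,\qquad T_{404y}(r)\ge\Pr[Z^y_6\ge r]-404K\eta .$$

Fix $r$, and let $q=\max_{x\in\mathcal G}\Pr[Z^x\ge r]$. We find at most two allocations $y$ of cost at most $4B$, one of which has $\Pr[Z_6^y\ge r]\ge q$. This suffices. The allocations $404y$, over all $r$, form a list whose optimum is at least $\mathrm{OPT}(r)-\varepsilon/2$ at every threshold. We then apply Propositions 6 and 7(a) to this list with error $\varepsilon/2$.

For $r\in\{1,K\}$, the probability is a monotone function of a separable sum and can be maximized exactly. So let $1<r<K$. With $S=\lceil\ln(K/\eta)\rceil$, every $x$ satisfies $\phi_x'(-S)<1$ and $\phi_x'(S)>K-1$. Use the grid of multiples of $1/(10K)$ in $[-S,S]$. We compute one candidate for each of the following cases.

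*Case $q\le1/2$.* For each grid point $s\ge0$, let $v^s$ maximize $\phi_x(s)$ over $\mathcal G$. Markov's inequality gives $\phi_{v^s}(s)-rs\ge\ln q$. Let $s$ be the first such point with $\phi'_{v^s}(s)\ge r$, and let $s'$ be its predecessor. Put $y=v^s+v^{s'}$, omitting the second term if $s=0$.

By convexity, $\phi_{v^s}(t)-rt$ is nondecreasing for $t\ge s$. Likewise, $\phi_{v^{s'}}(t)-rt$ is nonincreasing for $t\le s'$, and it falls by at most $0.1$ on $[s',s]$. For $t\ge0$, $\phi_y(t)$ is at least both $\phi_{v^s}(t)$ and $\phi_{v^{s'}}(t)$. Hence $\phi_y(t)-rt\ge\ln q-0.1$ for all $t\ge0$.

Lemma 8 gives $\Pr[Z^y_4\ge r]\ge0.9q$. Passing to $Z^y_6$ multiplies the odds of this event by at least $e^2>7$. Its probability becomes at least $6.3q/(1+5.4q)\ge q$.

*Case $q>1/2$.* Choose $y\in\mathcal G$ and a grid point $s\le4$ to minimize
$$\psi_y(s)=\phi_y(s)-\phi_y(4)-(r-1)(s-4).$$
Let $x$ attain $q$. Lemma 8, applied to $K-Z^x_4$ at threshold $K-r+1$, gives $\inf_{s\le4}\psi_x(s)\le\ln(1-q)$. The function $\psi_x$ is $K$-Lipschitz and decreasing for $s\le-S$, so the grid loses at most $0.1$.

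Markov's inequality now gives $\Pr[Z^y_4<r]\le1.11(1-q)<0.56$. Passing to $Z_6^y$ divides the odds of this event by more than $7$. Its probability is then at most $1.11(1-q)/(0.44\cdot7)<1-q$. ∎

## 6 Hard Instances

### 6.1 Both leading constants are optimal

One instance proves both lower bounds in Theorem 4. Set
$$M=\lceil3\ln L\rceil,\quad Q=(4M)^M,\quad n=\Bigl\lfloor\log_\lambda\frac{L}{eM^3}\Bigr\rfloor,\quad m=\Bigl\lfloor\log_2\frac{L}{2\ln Q}\Bigr\rfloor .$$
Then $n=\log_\lambda L-O(\log\log L)$ and $m=\log_2L-O(\log\log L)$. For small $\varepsilon$ we have $n,m\ge1$ and $n+m\le M$. Define
$$\rho=\lambda(1+1/n),\qquad A_k=M^3\rho^k,\qquad d_k=Q^{2^{k-1}}.$$
These choices give $A_n\le L$ and $\varepsilon\le Q^{-2^{m+1}}$.

**Regions:** There are $n$ *common* regions, each with prevalence $1-1/e$. There are also $m$ *rare* regions, and rare region $k$ has prevalence $d_k^{-2}$.

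**Plans:** The family has $n+m$ members.

- For $k\le n$, plan $a^k$ puts $\lfloor A_k\rfloor$ tests in each of the first $n-k+1$ common regions.
- For $k\le m$, plan $b^k$ puts one test in every common region, one in each rare region $i<k$, and $d_k$ tests in rare region $k$.

In the next two lemmas, $y$ is a sum of at most $M$ plans. It detects rare region $i$ with probability at most $M/d_i$. So it misses all rare regions with probability at least $1-mM/Q\ge1/2$.

**Lemma 10.** *If the sum $y$ contains fewer than $n$ plans of type $a$, counted with multiplicity, then some $k\le n$ satisfies*
$$1-T_y(n-k+1)>n\bigl(1-\mathrm{OPT}(n-k+1)+\varepsilon\bigr).$$

*Proof.* For every $k$, a union bound for plan $a^k$ gives
$$1-\mathrm{OPT}(n-k+1)+\varepsilon\le ne^{1-A_k}+e^{-A_k}\le4ne^{-A_k}.\tag{5}$$

Let $w_j$ be the multiplicity of $a^j$, and take the least $k$ with $w_1+\dots+w_k<k$. Then $w_k=0$, and $w_i+\dots+w_{k-1}\le k-i$ for all $i<k$.

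Consider the last $k$ common regions. Plan $a^j$ puts at most $(k-j+1)A_j$ tests there if $j\le k$, and none if $j>k$. These weights increase with $j\le k$, because $\rho>2$. Summation by parts bounds the tests from type $a$ by
$$\sum_{j<k}w_j(k-j+1)A_j\le\sum_{j<k}(k-j+1)A_j\le A_k\sum_{d\ge1}(d+1)\rho^{-d}\le\frac{n}{n+1}A_k .$$
The last step uses $\rho^{-d}\le\frac n{n+1}\lambda^{-d}$ and the identity
$$\sum_{d\ge1}(d+1)\lambda^{-d}=(1-1/\lambda)^{-2}-1=1 .$$
Plans of type $b$ add at most $nM\le M^2$ tests to these regions.

If these $k$ regions and all rare regions are missed, then $N(y)\le n-k$. Since $A_k/(n+1)\ge3M^3/(M+1)\ge2M^2$, we conclude that
$$1-T_y(n-k+1)\ge\tfrac12e^{M^2-A_k}>4n^2e^{-A_k}.$$
Comparing with (5) proves the lemma. ∎

**Lemma 11.** *If the sum $y$ omits $b^k$, then $T_y(n+k)<\mathrm{OPT}(n+k)-\varepsilon$.*

*Proof.* Let $P=\prod_{i\le k}d_i^{-2}$, so that $P\ge Q^2\varepsilon$. Plan $b^k$ detects each common region with probability at least $1/2$. It detects rare region $k$ with probability at least $1/(2d_k)$. Hence
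$$\mathrm{OPT}(n+k)\ge2^{-n-1}d_kP>2\varepsilon .$$

Under $y$, rare region $k$ receives at most $M$ tests and is detected with probability at most $M/d_k^2$. Every other rare region $i$ is detected with probability at most $M/d_i$. These bounds are nonincreasing along the rare regions, since $d_{k+1}=d_k^2$.

Reaching $n+k$ requires detecting at least $k$ rare regions. A union bound over the subsets of size $k$ gives
$$T_y(n+k)\le2^mM^kP\prod_{i<k}d_i=\frac{2^mM^k}{Q}\,d_kP\le\tfrac12\mathrm{OPT}(n+k).$$
Here we used $\prod_{i<k}d_i=d_k/Q$ and $Q\ge2^{n+m+2}M^m$. ∎

*Proof of the lower bounds in Theorem 4.* By monotonicity, we may assume that every realization of the allocation equals a sum of plans.

Suppose a deterministic $\varepsilon$-universal allocation has overhead at most $M$. By Lemmas 10 and 11, it contains at least $n$ plans of type $a$ and all $m$ plans of type $b$. Thus $m_{\rm det}(\varepsilon)\ge n+m$.

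Suppose a randomized $Y$ has overhead less than $n$. Lemma 10 applies to every realization, so some fixed $k$ satisfies its conclusion with probability at least $1/n$. Averaging gives $T_Y(n-k+1)<\mathrm{OPT}(n-k+1)-\varepsilon$. Thus $m_{\rm rand}(\varepsilon)\ge n$. ∎

Large prevalences are not essential. For any positive integer $c$, we may replace $p_i$ by $1-(1-p_i)^{1/c}$ and multiply every plan by $c$. This leaves the detection law of every sum of plans unchanged.

### 6.2 The same order is necessary with unit costs

**Theorem 12.** *For all sufficiently small $\varepsilon$, there is a knapsack instance with unit costs and arbitrarily small prevalences on which every $\varepsilon$-universal allocation, randomized or not, has expected cost at least $0.4\,B\ln L$.*

*Proof.* Take $n=\lfloor\log_4L\rfloor$ regions and any integer budget $B\ge4^n$. Set $1-p_j=\exp(-4^j/B)$.

For $k\le n$, consider the plan that gives $\lfloor\frac34 4^{k-j}B\rfloor$ tests to each region $j\ge k$. It is feasible, and it misses each of these regions with probability at most $\exp(1-\frac344^k)$. Also $\varepsilon\le\exp(-\frac344^k)$. So an $\varepsilon$-universal $Y$ must satisfy
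$$\Pr[N(Y)\le n-k]\le4n\exp(-\tfrac344^k).$$

Let $H_k=\sum_{j\le k}4^jY_j/B$. Missing regions $1,\dots,k$ forces $N(Y)\le n-k$. By Jensen's inequality, this happens with probability $\mathbb Ee^{-H_k}\ge e^{-\mathbb EH_k}$. Hence $\mathbb EH_k\ge\frac344^k-\ln(4n)$, and
$$\frac1B\,\mathbb E\sum_jY_j\ \ge\ \frac34\sum_{k=1}^n4^{-k}\,\mathbb EH_k\ \ge\ \frac{9n}{16}-\frac{\ln(4n)}4 .$$
The claim follows because $9/(16\ln4)>0.405$. ∎

## 7 Discussion and Robustness

The two terms in Theorem 4 have different causes. The base $2+\sqrt2$ is the price of matching very high success probabilities, and randomization does not reduce it. The base $2$ is the price of matching very small success probabilities, and randomization removes it.

The leading constants are exact over arbitrary families. For knapsack families we determine only the order. There, the worst-case budget factor for randomized allocations lies between $0.4\ln L$ and $0.82\ln L$ for small $\varepsilon$. The other constants are not optimized, and the one in Theorem 9 is too large for practical use.

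### 7.1 Modeling assumptions

Our benchmark is the best non-adaptive plan, and our objectives depend only on how many regions are detected. As in [1], the prevalence snapshot is known. This last assumption cannot be dropped.

**Proposition 13.** *Suppose the prevalence vector is drawn from a known distribution on $[0,1]^K$ after the allocation is fixed. Then the optimal worst-case deterministic overhead is exactly $m=\lceil1/\varepsilon\rceil-1$, even for knapsack families.*

*Proof.* For each $i=1,\dots,m$, take an optimal plan for the largest threshold whose optimum exceeds $i\varepsilon$. The sum of these plans is $\varepsilon$-universal by monotonicity.

For the lower bound, use $m$ cheap regions of cost $1$ and $m$ expensive regions of cost $c>m^2$, with $B=c+m$. Draw $k$ uniformly from $\{1,\dots,m\}$. The first $k-1$ cheap regions and the $k$-th expensive region have prevalence $1$, and all others have prevalence $0$.

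Testing all cheap regions and expensive region $k$ shows that $\mathrm{OPT}(k)\ge(m-k+1)/m$. An allocation that omits expensive region $k$ reaches threshold $k$ with probability at most $(m-k)/m$. Since $1/m>\varepsilon$, a universal allocation must test every expensive region. It therefore costs at least $mc>(m-1)B$. ∎

## 8 Conclusion

With known prevalences and independent tests, one allocation can match every feasible plan at every detection threshold, up to error $\varepsilon$, with overhead $O(\log\log(1/\varepsilon))$. This order cannot be improved even under a unit-cost budget, and it can be attained efficiently under any knapsack constraint. Over arbitrary families of plans, the exact leading constants are $1/\ln(2+\sqrt2)$ with randomization and $1/\ln(2+\sqrt2)+1/\ln2$ without it. The exact constant for knapsack families remains open.
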